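# Multi-Task Linear-Quadratic Control with Online Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive control of a fleet of $H$ linear systems, each with $n$ states and $m\le n$ inputs, whose dynamics lie in an unknown $r$-dimensional subspace. The known regret bound that exploits this structure in general contains a term of order $T^{3/4}$, and it has been open whether the benefit of sharing is compatible with $\sqrt T$ regret. We show that it is. For $r\ge2$ and polynomially large $T$, the minimax regret per system is of order $\sqrt{m\min\{r(1+nm/H),\,nm\}\,T}$, and a polynomial-time policy attains it. We also show that this worst case is atypical. If $r<n^2$ and $H$ reaches an explicit threshold, the same policy has regret $O(\log^3T)$ on almost every fleet, although neither the subspace nor any system matrix is known. The condition $r<n^2$ is necessary, and the threshold on $H$ is tight within a factor of two.

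## 1. Introduction

Warehouse robots, delivery drones and heating units are often deployed in large fleets. The members of a fleet differ in load, wear and surroundings, so each needs its own controller. These differences are usually governed by a few physical quantities, and data from one member should therefore help to control the others.

Learning a controller for a single system is costly. Under a fixed linear feedback, the data reveal only the closed-loop matrix, which does not determine the optimal feedback. The operator has to perturb the input and pay for doing so. With $n$ states and $m$ inputs, the resulting regret over $T$ periods is of order $\sqrt{nm^2T}$ (Simchowitz and Foster 2020).

Lee et al. (2025) studied how far this cost falls when $H$ systems share an unknown basis of $r$ dynamics matrices. Starting from an approximate basis, their policy has regret
$$\tilde O\big(\sqrt{mrT}+T^{3/4}/H^{1/5}\big)$$
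per system, where problem-dependent factors in the second term are suppressed. When each system is identifiable without exploration given the basis, they obtain $\tilde O(\sqrt{T/H})$. For long horizons, the general bound is worse than that of ignoring the other systems. They left open whether multi-task learning can achieve $\sqrt T$ regret overall. This paper answers the question and determines the optimal rate.

### 1.1. Contributions of this paper

We propose the *Pooled Certainty Equivalence* (PCE) policy. Each system estimates its own closed-loop matrix, which requires no exploration. The input matrices are the expensive part, and these are pooled. Theorem 1 shows that the average regret is $O(\sqrt{mdT})$ plus a polylogarithmic term, where
$$d:=\min\{r(1+nm/H),\ nm\}.$$
The policy needs no initial basis, and this bound involves no condition number or task-diversity constant. The theorem also bounds the regret of each individual system. Theorem 2 gives a lower bound that matches the leading term up to a constant.

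Our second contribution concerns typical fleets. Different systems have different optimal feedbacks, so they leave different directions unobserved. Together, their closed-loop matrices may determine the whole fleet. We call such a fleet *rigid*. PCE detects rigidity, stops exploring, and then has regret $O(\log^3T)$. Theorem 3 shows that almost every fleet is rigid if $r<n^2$ and $H$ is large enough. For example, $H\ge2r$ suffices when $r\le n(n-m)$. In this regime even the rate $\sqrt{T/H}$ is far from optimal. Theorem 4 shows that without rigidity, $\sqrt T$ regret is in general unavoidable.

### 1.2. Literature review

**Related literature in adaptive control.** Abbasi-Yadkori and Szepesvári (2011) obtained $\sqrt T$ regret for one system, and Mania et al. (2019) obtained it by certainty equivalence. Simchowitz and Foster (2020) found the optimal dependence on dimension. We use their perturbation bound and their method of perturbing a system without changing its closed loop, an ambiguity studied by Polderman (1986).

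Logarithmic regret is possible with side information, such as an identifiable parameter set (Faradonbeh et al. 2020), one known system matrix (Cassel et al. 2020), or a known basis (Lee et al. 2024). Our fallback to a stabilizing controller follows Cassel et al. (2020). Ziemann and Sandberg (2022) prove $\sqrt T$ lower bounds when the optimal policy is uninformative, and Theorem 4 is a version of that principle for fleets.

**Related literature in data pooling.** Shared representations have been analyzed for offline regression (Tripuraneni et al. 2021) and system identification (Modi et al. 2024). In dynamic pricing, Miao et al. (2022) scale the perturbation to the pooled sample and use individual confidence balls to restrict pooling. PCE uses both devices, the second in the limited-translation form of Efron and Morris (1972).

**Related literature in low-rank recovery.** Tangent-space tests of generic identifiability, and the word "rigid", come from matrix completion (Singer and Cucuringu 2010, Király et al. 2015). Our refinement step is a Riemannian Gauss–Newton step (Absil et al. 2008). In completion, the observed directions are fixed independently of the matrix. Here they depend on the unknown matrix through the Riccati equation, so genericity needs a separate argument.

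### 1.3. Organization of the paper

Section 2 defines the model. Section 3 gives the policy and the results, and Section 4 concludes. The E-Companion contains the proofs.

## 2. Problem Formulation

An operator controls systems $h=1,\dots,H$. System $h$ starts at $x^h_1=0$ and evolves as
$$x^h_{t+1}=A_hx^h_t+B_hu^h_t+w^h_t,\qquad x_t^h\in\mathbb R^n,\quad u_t^h\in\mathbb R^m,\quad m\le n.$$
The noise vectors are i.i.d. with mean zero and covariance $I$. Period $t$ proceeds in three steps.

i) The operator observes all current states.

ii) It chooses all inputs, using the history of the whole fleet.

iii) System $h$ incurs the cost $(x^h_t)^\top Qx^h_t+\|u^h_t\|^2$, where $Q$ is known.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_r(\cdot)$ for the $r$th singular value.

**The operator's objective and regret.** For a stabilizable pair $[A,B]$, let $P$ be the positive definite solution of the Riccati equation and let $K=K([A,B])$ be the optimal gain. With $F=A+BK$, they satisfy
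$$P=Q+K^\top K+F^\top PF,\qquad K+B^\top PF=0. \tag{1}$$
Let $P_h$ and $K_h^*$ be these matrices for $\Theta_h:=[A_h,B_h]$. The optimal average cost is $\operatorname{tr}P_h$, and the regrets are
$$R_h(T):=\mathbb E\sum_{t=1}^T\big((x^h_t)^\top Qx^h_t+\|u^h_t\|^2\big)-T\operatorname{tr}P_h,\qquad \bar R(T):=\frac1H\sum_hR_h(T).$$

**Shared representation.** Let $p:=n(n+m)$. The *fleet* $\Theta\in\mathbb R^{p\times H}$ has the vectorized $\Theta_h$ as its columns. We assume $\operatorname{rank}\Theta\le r$ for a known $r$ with $1\le r\le\min\{p,H\}$. Equivalently, $\Theta=\Phi W$ for an unknown basis $\Phi\in\mathbb R^{p\times r}$ and unknown weights $W\in\mathbb R^{r\times H}$.

The *leverage* $\ell_h$ is the $h$th diagonal entry of the orthogonal projector onto the row space of $\Theta$. Put $\mu_h:=1+H\ell_h/r$. Since $\sum_h\ell_h\le r$, the average of the $\mu_h$ is at most $2$.

**Rigidity.** At a matrix $X=\Phi W$ of rank exactly $r$, the rank-$r$ matrices have the tangent space
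$$\mathcal T(X):=\{\Psi W+\Phi V:\ \Psi\in\mathbb R^{p\times r},\ V\in\mathbb R^{r\times H}\},$$
of dimension $r(p+H-r)$. For gains $\mathbf K=(K_h)_h$, define the linear closed-loop map
$$\mathcal A_{\mathbf K}\Delta:=\Big(\Delta_h\begin{bmatrix}I\\K_h\end{bmatrix}\Big)_{h\le H}\in\mathbb R^{Hn^2},$$
where column $\Delta_h$ is read as an $n\times(n+m)$ matrix. Set
$$\rho(X,\mathbf K):=\min_{\Delta\in\mathcal T(X),\,\|\Delta\|_F=1}\|\mathcal A_{\mathbf K}\Delta\|,\qquad \gamma(X,\mathbf K):=\min\{1,s_r(X)\}\min\{1,\rho(X,\mathbf K)\},$$
with $\gamma(X,\mathbf K):=0$ if $\operatorname{rank}X<r$. The fleet is *rigid* if $\gamma:=\gamma(\Theta,\mathbf K^*)>0$. The operator does not know $\gamma$.

## 3. Control Policy and Main Results

### 3.1. Description of the control policy

The policy starts from known stabilizing gains $K_h^0$ and runs in doubling epochs. Its parameters are
$$L:=3\log(2HT),\quad \tau_k:=2^{k-1}\lceil C_0n^5L^2\rceil,\quad \lambda_k:=\sqrt{d\tau_k/m},\quad \sigma_k^2:=\lambda_k/\tau_k,$$
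$$M:=Hn^3L,\qquad b_k:=C_3M\sqrt L\,\tau_k^{-1/4}.$$
Here $\tau_k$ is the length of epoch $k$, $\lambda_k$ is its exploration energy per input coordinate, and $b_k$ is the threshold of the rigidity test.

**Algorithm 1: The PCE Algorithm**

**Step 0. Initialization.** Set $K_h=K_h^0$ and enter *exploring* mode. Repeat Steps 1–5 for $k=1,2,\dots$ until period $T$.

**Step 1. Control.** For $\tau_k$ periods, apply $u_t^h=K_hx_t^h+\sigma_kg_t^h$ with independent $g_t^h\sim N(0,I_m)$. In *greedy* mode, omit the perturbation.

**Step 2. Individual Estimation.** Using this epoch's data, let $\hat F_h$ be the least squares coefficient of $x^h_{t+1}$ on $x^h_t$. In exploring mode, also compute $\hat B_h=(\sigma_k\tau_k)^{-1}\sum_tx^h_{t+1}(g_t^h)^\top$.

**Step 3. Pooling (exploring mode only).** Let $\Pi_h$ be the projector onto the leading $r$ left singular vectors (all of them, if there are fewer) of the matrix with columns $\operatorname{vec}\hat B_j$, $j\ne h$. Let $\tilde B_h$ be the point nearest to $\Pi_h\hat B_h$ in the Frobenius ball of radius $C_2\sqrt{nm/\lambda_k}$ around $\hat B_h$. Set $\tilde\Theta_h=[\hat F_h-\tilde B_hK_h,\ \tilde B_h]$.

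**Step 4. Test and Refinement ($k\ge2$).** Let $\bar\Theta$ be a best rank-$r$ approximation of the current $\tilde\Theta$. If $\gamma(\bar\Theta,\mathbf K)\ge b_k$, enter greedy mode permanently. If the mode is now greedy, replace $\tilde\Theta$ by the minimizer of $\|\mathcal A_{\mathbf K}X-(\hat F_h)_h\|$ over $X\in\mathcal T(\bar\Theta)$.

**Step 5. Update.** Set $K_h=K(\tilde\Theta_h)$.

**Safeguard.** If some $\|x_t^h\|^2$ exceeds $C_1(n+L)$, a step is undefined, or a gain has norm above $2\kappa$, then every system uses $u=K_h^0x$ from then on. The constant $\kappa$ is defined below.

Each epoch requires only singular value decompositions, linear least squares problems and Riccati equations of polynomial size.

### 3.2. Theoretical performance of the PCE algorithm

**Assumption A.** There is a known $\kappa\ge2$ such that:

1. $I\preceq Q\preceq\kappa I$, and $\|\Theta_h\|\le\kappa$ for all $h$.
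2. Each $F_h^0:=A_h+B_hK_h^0$ is stable, and the solution of $P_h^0=Q+(K_h^0)^\top K_h^0+(F_h^0)^\top P_h^0F_h^0$ has norm at most $\kappa$.
3. $\mathbb E\exp\langle v,w_t^h\rangle\le\exp(\kappa\|v\|^2/2)$ for all $v$.

These are the usual conditions for a single system. They imply $I\preceq P_h\preceq P_h^0\preceq\kappa I$ and $\|K_h^*\|^2,\|K_h^0\|^2\le\kappa$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$.

**Theorem 1.** *Under Assumption A, there are $C_0,\dots,C_3$, depending only on $\kappa$, such that PCE satisfies, for every $h$ and $T$,*
$$R_h(T)\le C\mu_h\sqrt{md}\,\min\Big\{\sqrt T,\ \frac{H^2n^6L^3}{\gamma^2}\Big\}+Cn^6L^2 .$$
*In particular, $\bar R(T)\le C\sqrt{mdT}+Cn^6L^2$ for every fleet, and $R_h(T)=O(\log^3T)$ for every rigid fleet.*

**Theorem 2.** *Let $r\ge2$, $Q=I$, $K_h^0=0$, and let the noise be Gaussian. There are absolute constants $c,C$ such that, for $T\ge Cn^3$, every policy has $\bar R(T)\ge c\sqrt{mdT}$ on some fleet of rank at most $r$ that satisfies Assumption A with $\kappa=2$.*

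In the next theorem, "almost every" refers to Lebesgue measure on the pairs $(\Phi,W)$ for which all $H$ systems are stabilizable.

**Theorem 3.**

*(a) If $r<n^2$ and $H\ge r\big\lceil\frac{p-r}{n^2-r}\big\rceil$, then almost every fleet is rigid.*

*(b) If $H(n^2-r)<r(p-r)$, which always holds when $r\ge n^2$, then no fleet is rigid.*

**Theorem 4.** *Let the noise be Gaussian. Suppose that $\Theta$ satisfies Assumption A, has rank $r$, is not rigid, and has all $A_h$ invertible. Then there are $c(\Theta)>0$ and rank-$r$ fleets $\Theta^{(T)}=\Theta+O(T^{-1/4})$ such that, for all large $T$, every policy has $\bar R(T)\ge c(\Theta)\sqrt T$ on $\Theta$ or on $\Theta^{(T)}$.*

The idea behind Theorem 1 is a balance between two costs. Exploration costs $m\lambda$ in an epoch. After pooling, the squared error of a typical input matrix is of order $d/\lambda$, which costs $\tau d/\lambda$ in the next epoch. The sum is minimized at order $\sqrt{md\tau}$. The proof never requires the estimated subspace to be close to the true one, so no condition number appears.

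For Theorem 3, analyticity reduces the claim to finding one rigid fleet. We place the systems on $r$ lines through the origin. On one line, the optimal gains do not depend on the rest of the subspace. We can therefore fix the gains first and choose the subspace afterwards.

**Remark 1 (Comparison with earlier rates).** Up to a constant, $\sqrt{mdT}\le\sqrt{mrT}+\sqrt{rnm^2T/H}$. The second term replaces the $T^{3/4}$ term of Lee et al. (2025). Since $d\le nm$, the average regret never has a worse leading order than single-system control. Every system with leverage $O(r/H)$ obtains the same bound individually.

**Remark 2 (Phase transition).** Almost every fleet has rank $r$ and invertible $A_h$. Thus almost every fleet has polylogarithmic regret under condition (a) of Theorem 3, and locally unavoidable $\sqrt T$ regret under condition (b). The two thresholds on $H$ differ by a factor less than two. They coincide when $r=1$ or when $n^2-r$ divides $nm$.

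**Remark 3 (Clustered fleets).** A fleet made of $r$ unknown types has rank at most $r$. Theorem 1 covers it without any separation between the types.

## 4. Conclusion

Pooling reduces the effective number of parameters per system from $nm$ to $d$, and no policy does better in the worst case. For almost every sufficiently large fleet with $r<n^2$, pooling also removes the need for continued exploration.

Several questions remain. We have not closed the factor-two window in Theorem 3 or optimized the lower-order terms, and Theorem 2 does not cover $r=1$. It would also be useful to treat unknown $r$ and systems with more inputs than states.

# E-Companion

Write $G_h(T):=\sum_{t\le T}\|u_t^h-K_h^*x_t^h\|^2$. We use two known facts.

**Fact 1** (Simchowitz and Foster 2020, certainty equivalence perturbation bound). Let $Q\succeq I$, and let $X=[A,B]$ be stabilizable with Riccati solution $P$. If $\|X'-X\|\le(54\|P\|^5)^{-1}$, then $X'$ is stabilizable, $K(X')$ stabilizes $X$, and its average cost on $X$ is at most $\operatorname{tr}P+142\|P\|^8\|X'-X\|_F^2$.

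The excess average cost of a stabilizing gain $K$ is at least $\|K-K(X)\|_F^2$, because the stationary covariance dominates $I$. Combining this with (1), we get $\varepsilon_0=\varepsilon_0(\kappa)>0$ such that $\|\tilde\Theta_h-\Theta_h\|_F\le\varepsilon_0$ implies, for $K=K(\tilde\Theta_h)$,
$$\|K-K_h^*\|_F\le C\|\tilde\Theta_h-\Theta_h\|_F,\qquad\|K\|\le2\kappa,\qquad (A_h+B_hK)^\top P_h(A_h+B_hK)\preceq P_h-\tfrac12I. \tag{2}$$

**Fact 2** (net arguments; Vershynin 2018, Sections 4.4 and 4.6). Call an $a\times b$ random matrix $X$ *$s^2$-sub-Gaussian* if $\mathbb Ee^{\langle U,X\rangle}\le e^{s^2\|U\|_F^2/2}$ for all $U$. Then, for $z\ge0$,
$$\mathbb P\big(\|X\|>Cs(\sqrt{a+b}+z)\big)\le e^{-z^2}.$$
For $\tau\ge a+L$ i.i.d. $C$-sub-Gaussian vectors in $\mathbb R^a$, the empirical second-moment matrix is within $C'\sqrt{(a+L)/\tau}$ of its mean in operator norm, with probability at least $1-2e^{-L}$.

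## EC.1. Proof of Theorem 1

We give the main argument first and prove Lemmas 1–4 afterwards. The constants are chosen in the order $C_1,C_2,C_0,C_3$.

By Lemma 1, it suffices to bound $\mathbb EG_h(T)$. The first epoch uses $K_h^0$ whether or not the safeguard fires, so it contributes at most $Cn\tau_1\le Cn^6L^2$. We may therefore assume $T>\tau_1$.

To define events, run each epoch that starts by time $T$ to its end, without the safeguard. Given the history at the start of an epoch, the $H$ trajectories are independent. Let $\mathcal E$ be the event that the conclusions of Lemma 2 hold for all systems in all these epochs.

**Accuracy of the estimates.** We show by induction that, as long as those conclusions have held, epoch $k$ ends with
$$\max_h\|\tilde\Theta_h-\Theta_h\|_F\le\varepsilon_0,\qquad\|\tilde\Theta-\Theta\|_F^2\le CM\tau_k^{-1/2}. \tag{3}$$
By (2), this makes Lemma 2 applicable in the next epoch. In the first epoch it applies with $P=P_h^0$.

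After Step 3, we have $\|\tilde\Theta_h-\Theta_h\|_F\le\|\hat F_h-A_h-B_hK_h\|_F+C\|\tilde B_h-B_h\|_F$. Lemmas 2 and 3, together with $\lambda_k\ge\sqrt{\tau_k/n}$, bound the square of this by $Cn^{5/2}L\tau_k^{-1/2}$. This gives (3) when $C_0$ is large.

Now consider Step 4, in either mode. Rank-$r$ truncation at most doubles the distance to $\Theta$. By (2) and (3),
$$\|\bar\Theta-\Theta\|_F+\max_h\|K_h-K_h^*\|\le\delta_k:=C\sqrt M\tau_k^{-1/4}.$$
For large $C_3$, Lemma 4(a) gives $|\gamma(\bar\Theta,\mathbf K)-\gamma|\le b_k/2$. Thus the test passes if $\gamma\ge2b_k$, and it passes only if $\gamma\ge b_k/2$. Since $b_k$ decreases, the inequality $\gamma\ge b_k/2$ holds whenever a refinement is performed.

For large $C_3$, Lemma 4(b) then applies. The total closed-loop estimation error is at most $C\sqrt{M/\tau_k}$, so the refined estimate satisfies
$$\|\tilde\Theta-\Theta\|_F\le\frac{CM}{\gamma\sqrt{\tau_k}}\le\tau_k^{-1/4}. \tag{4}$$
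This implies (3) and completes the induction. It follows that the safeguard never fires on $\mathcal E$, and that $\mathbb P(\mathcal E^c)\le CHTe^{-L}\le CT^{-2}$.

**Regret on $\mathcal E$.** Put $T_*:=\min\{T,(M^2L/\gamma^2)^2\}$. An exploring epoch $k\ge3$ follows a failed test, so $\gamma<2b_{k-1}$. Hence every exploring epoch has $\tau_k\le CT_*$; for $k\le2$ this holds directly.

By Lemma 2(b), an epoch $k\ge2$ contributes to $G_h(T)$ at most
$$C\tau_k\|K_h-K_h^*\|_F^2+2\sigma_k^2\sum_t\|g_t^h\|^2,$$
where the last term is absent in greedy mode. An exploring epoch uses a pooled estimate. By (2) and Lemmas 2(c) and 3, its expected contribution on $\mathcal E$ is at most
$$C\tau_k\frac{\mu_hd}{\lambda_{k-1}}+Cn(n+L)+2m\lambda_k\le C\mu_h\sqrt{md\tau_k}+Cn(n+L).$$
There are at most $L$ epochs, so these terms sum to at most $C\mu_h\sqrt{mdT_*}+Cn^2L^2$.

By (4), the greedy epochs together contribute at most $CLM^2/\gamma^2$. They occur only if $\gamma\ge b_k/2$ for some $\tau_k\le T$. In that case $LM^2/\gamma^2\le\sqrt T$, so their contribution is at most $C\sqrt{T_*}$.

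**Regret on $\mathcal E^c$.** The safeguard ensures, on every path,
$$\max_{t\le T}(\|x_t^h\|+\|u_t^h\|)\le C\sqrt{n+L}+C\max_{t\le T}(\|w_t^h\|+\|g_t^h\|).$$
Hence $(\mathbb EG_h(T)^2)^{1/2}\le CT(n+L)$. By Cauchy–Schwarz, $\mathbb E[G_h(T)\mathbf 1_{\mathcal E^c}]\le C(n+L)$.

Adding the contributions and using $M^2L=H^2n^6L^3$ proves the theorem. $\square$

**Lemma 1.** *For any policy, $\kappa^{-1}\mathbb EG_h(T-1)-\kappa^2n\le R_h(T)\le C\,\mathbb EG_h(T)$.*

*Proof.* Drop the index $h$. The expected cost is finite exactly when $\mathbb EG(T)$ is finite, and we may assume that both are. Completing the square in (1) gives
$$x^\top Qx+\|u\|^2+(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+(u-K^*x)^\top(I+B^\top PB)(u-K^*x).$$
Summing over time gives $R(s)=\tilde G_s-\mathbb Ex_{s+1}^\top Px_{s+1}$, where $\mathbb EG(s)\le\tilde G_s\le C\,\mathbb EG(s)$. This proves the upper bound.

Since $Q\succeq P/\kappa$ and $\operatorname{tr}P\le\kappa n$,
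$$R(s+1)\ge R(s)+\kappa^{-1}\big(\tilde G_s-R(s)\big)-\kappa n.$$
Induction from $R(0)=0$ gives $R(s)\ge-\kappa^2n$. Taking $s=T-1$ then gives the lower bound. $\square$

**Lemma 2.** *There is $C_*$ with the following property. Let $x_{t+1}=Fx_t+\sigma Bg_t+w_t$ for $t\le\tau$, with $0\le\sigma\le1$ and $\|B\|\le\kappa$. Suppose $F^\top PF\preceq P-\frac12I$ for some $I\preceq P\preceq\kappa I$. Let $L\ge1$, $\|x_1\|^2\le C_*(n+L)$ and $\tau\ge C(n+L)$. With probability at least $1-C\tau e^{-L}$:*

*(a) all states satisfy $\|x_t\|^2\le C_1(n+L)$, and $\|x_{\tau+1}\|^2\le C_*(n+L)$;*

*(b) $\frac\tau4I\preceq\sum_{t\le\tau}x_tx_t^\top\preceq C\tau I$;*

*(c) $\|\hat F-F\|_F^2\le Cn(n+L)/\tau$;*

*(d) in an exploring epoch of PCE, $\|\hat B-B-\Xi\|_F^2\le1/\lambda$ and $\|\Xi\|_F^2\le C(nm+L)/\lambda$.*

*Here $\Xi$ is a $(C/\lambda)$-sub-Gaussian matrix, defined on every path, that depends only on this system's noise and perturbations in the epoch.*

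*Proof.* The hypothesis on $F$ gives $\|F^j\|\le Ce^{-cj}$. Put $\zeta_t=\sigma Bg_t+w_t$. The vector $x_t-F^{t-1}x_1$ is $C$-sub-Gaussian. By Fact 2, with the stated probability,
$$\|x_t\|\le Ce^{-c(t-1)}\|x_1\|+C'\sqrt{n+L}\quad\text{for all }t\le\tau+1.$$
This gives (a) with $C_*=4C'^2$.

The matrix $[x_1,\dots,x_\tau]$ is the sum over $j$ of $F^j$ times a shift of $[x_1,\zeta_1,\dots,\zeta_{\tau-1}]$. By Fact 2 its norm is at most $C\sqrt\tau$, which is the upper bound in (b).

Next, keep in $\sum_t\zeta_tx_t^\top$ only the terms with $\|\sum_{s\le t}x_sx_s^\top\|\le C\tau$. Successive conditioning shows that the truncated sum is $C\tau$-sub-Gaussian. On the event above, no term is removed. Thus $\|\sum_t\zeta_tx_t^\top\|\le C\sqrt{\tau(n+L)}$ with the stated probability. Since $\mathbb E\zeta_t\zeta_t^\top\succeq I$, Fact 2 also gives
$$\sum_{t\le\tau}x_{t+1}x_{t+1}^\top\succeq\big(\tau/2-C\sqrt{\tau(n+L)}\big)I.$$
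Removing $x_{\tau+1}x_{\tau+1}^\top$ yields the lower bound in (b). Part (c) follows from $\hat F-F=(\sum\zeta_tx_t^\top)(\sum x_tx_t^\top)^{-1}$.

For (d), let $y_t=Fx_t+w_t$, so that
$$\hat B-B=\frac1{\sigma\tau}\sum_ty_tg_t^\top+B\Big(\frac1\tau\sum_tg_tg_t^\top-I\Big).$$
Define $\Xi$ as the first term, restricted to those $t$ with $\|\sum_{s\le t}y_sy_s^\top\|\le C\tau$. Since $g_t$ is independent of $w_1,\dots,w_t,g_1,\dots,g_{t-1}$, successive conditioning shows that $\Xi$ is sub-Gaussian with parameter $C/(\sigma^2\tau)=C/\lambda$. By (b) and Fact 2, with the stated probability no term is removed and $\|\Xi\|_F^2\le C(nm+L)/\lambda$.

By Fact 2, the second term has squared Frobenius norm at most $Cm(m+L)/\tau$. This is at most $1/\lambda$ for large $C_0$, because $\lambda/\tau\le\sqrt{n/\tau_1}\le(\sqrt{C_0}\,n^2L)^{-1}$. $\square$

**Lemma 3.** *Condition on the start of an exploring epoch in which Lemma 2 applies to all systems. Let $\mathcal E'$ be the event that all its conclusions hold. For large $C_2$,*
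$$\|\tilde B_h-B_h\|_F^2\le\frac{C(nm+L)}\lambda\ \text{ on }\mathcal E',\qquad\mathbb E\big[\|\tilde B_h-B_h\|_F^2\mathbf 1_{\mathcal E'}\big]\le\frac{C\mu_hd}\lambda.$$

*Proof.* Treat the input matrices as vectors in $\mathbb R^{nm}$. Let $E$ have columns $E_j=\hat B_j-B_j$, and let $\varrho=C_2\sqrt{nm/\lambda}$. All second moments below are restricted to $\mathcal E'$.

We always have $\|\tilde B_h-B_h\|\le\varrho+\|E_h\|$. This proves the first claim and bounds the second moment by $Cnm/\lambda$. That suffices if $d=nm$ or $\ell_h>1/2$, since then $\mu_hd\ge nm/2$.

Suppose instead that $d=r(1+nm/H)$ and $\ell_h\le1/2$. Let $v$ be the $h$th column of the projector onto the row space of $\Theta$. Then $\Theta_h=\sum_jv_j\Theta_j$ and $v_h=\|v\|^2=\ell_h$. Solving for $\Theta_h$ gives
$$B_h=B_{-h}a,\qquad\|a\|^2=\frac{\ell_h}{1-\ell_h}\le2\ell_h,$$
where $B_{-h}$ has columns $B_j$, $j\neq h$.

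Since $B_{-h}$ has rank at most $r$, we have $\|(I-\Pi_h)\hat B_{-h}\|\le\|E\|$. Therefore $\|(I-\Pi_h)B_{-h}\|\le2\|E\|$. Projection onto a ball is nonexpansive, so
$$\|\tilde B_h-B_h\|\le\|\Pi_hE_h\|+2\sqrt{2\ell_h}\,\|E\|+(\|E_h\|-\varrho)_+.$$

We bound the three second moments using Lemma 2(d).

- The projector $\Pi_h$ is independent of $\Xi_h$, so the first is at most $Cr/\lambda$.
- The matrix with independent columns $\Xi_j$ is $(C/\lambda)$-sub-Gaussian and lies within $\sqrt{H/\lambda}$ of $E$. So the second is at most $C\ell_h(nm+H)/\lambda$.
- By Fact 2, the third is at most $C/\lambda$ when $C_2$ is large.

Finally, $r+\ell_h(nm+H)\le\mu_hd$. $\square$

**Lemma 4.** *Let $\operatorname{rank}\bar\Theta\le r$, $\max_h\|K_h\|\le2\kappa$ and $\|\bar\Theta-\Theta\|_F+\max_h\|K_h-K_h^*\|\le\delta$.*

*(a) $|\gamma(\bar\Theta,\mathbf K)-\gamma|\le C\delta$.*

*(b) If $0<\delta\le c\gamma$, then for any $\hat F$, the minimizer $X$ of $\|\mathcal A_{\mathbf K}X-\hat F\|$ over $\mathcal T(\bar\Theta)$ satisfies*
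$$\|X-\Theta\|_F\le C\big(\|\hat F-\mathcal A_{\mathbf K}\Theta\|+\delta^2\big)/\gamma.$$

*Proof.* If either matrix has rank below $r$, both $r$th singular values are at most $\delta$, and (a) follows. This case cannot occur in (b). Assume now that both ranks equal $r$.

Let $U^\perp$ and $V^\perp$ project onto the orthogonal complements of the column and row spaces of $\bar\Theta$. The projector onto $\mathcal T(\bar\Theta)$ is $\mathcal P\Delta=\Delta-U^\perp\Delta V^\perp$. Since $\|U^\perp\Theta\|$ and $\|\Theta V^\perp\|$ are at most $\delta$, each of $U^\perp,V^\perp$ is within $\delta/s_r(\Theta)$ of its counterpart for $\Theta$. So the two tangent projectors differ by at most $2\delta/s_r(\Theta)$.

The number $\rho(\bar\Theta,\mathbf K)$ is the $r(p+H-r)$th singular value of $\mathcal A_{\mathbf K}\mathcal P$. Weyl's inequality gives
$$|\rho(\bar\Theta,\mathbf K)-\rho(\Theta,\mathbf K^*)|\le C\delta/\min\{1,s_r(\Theta)\}.$$
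Together with $|s_r(\bar\Theta)-s_r(\Theta)|\le\delta$, this proves (a). In case (b), it also gives $\rho(\bar\Theta,\mathbf K)\ge\frac12\min\{1,\rho(\Theta,\mathbf K^*)\}$.

With $\Theta^+$ the pseudoinverse,
$$\Theta-\mathcal P\Theta=U^\perp\Theta\Theta^+\Theta V^\perp=U^\perp(\Theta-\bar\Theta)\Theta^+(\Theta-\bar\Theta)V^\perp.$$
Its Frobenius norm is at most $\delta^2/s_r(\Theta)$. Least squares gives $\|X-\mathcal P\Theta\|_F\le\|\hat F-\mathcal A_{\mathbf K}\mathcal P\Theta\|/\rho(\bar\Theta,\mathbf K)$. The triangle inequality now yields (b). $\square$

## EC.2. Proof of Theorem 2

We use Assouad's method. By Lemma 1, it is enough to bound the deviations $G_h$ from below. We write $T$ for $T-1$.

**The instances.** For each $1\le D\le nm$, there are Frobenius-orthonormal matrices $J_1,\dots,J_D\in\mathbb R^{n\times m}$ with
$$\sum_iJ_i^\top J_i\preceq(2D/m)I. \tag{5}$$
If $D\le m$, take the normalized indicators of disjoint sets of $\lfloor m/D\rfloor$ diagonal cells. If $D>m$, take single cells, with at most $\lceil D/m\rceil$ in each column.

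Form disjoint groups of $N$ systems. Give every system $A_h=I/2$. For a system in group $j$, set
$$B_h=\varepsilon\sum_{i\le D}z_{ji}J_i,\qquad\varepsilon^2=c_0\sqrt{m/(NDT)},$$
with independent uniform signs $z_{ji}$ and a small absolute constant $c_0$. Ungrouped systems have $B_h=0$. We use two designs:

1. $H$ groups, with $N=1$ and $D=\min\{r-1,nm\}$.
2. $r-1$ groups, with $N=\lfloor H/(r-1)\rfloor$ and $D=nm$.

In both designs, the fleet has rank at most $r$ and at least half of the systems are grouped. Also $\|B_h\|_F^2\le\varepsilon^2D\le c_0$, so Assumption A holds with $\kappa=2$.

By (1), $P_h=\frac43I+O(\|B_h\|^2)$ in operator norm. Hence
$$\|K_h^*+\tfrac23B_h^\top\|_F\le C\|B_h\|_F^3. \tag{6}$$

Let $\bar G$ be the average of $\mathbb EG_h(T)$ over the signs and the grouped systems. Suppose that $\bar G\le c_1T\varepsilon^2D$ for a small constant $c_1\le1$. We derive a contradiction.

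**The signs are hard to estimate.** Flipping $z_{ji}$ changes the law of the data by a Kullback–Leibler divergence of at most
$$2\varepsilon^2\,\mathbb E\sum_{h\in\text{group }j}\sum_t\|J_iu_t^h\|^2.$$
By (5), (6) and Lemma 5(a) below, the average of these divergences is at most
$$\frac{C\varepsilon^2N}m\big(\bar G+T\varepsilon^2D\big)\le Cc_0^2\le\frac18.$$
By Pinsker's and Jensen's inequalities, any estimators of the signs have average error probability at least $3/8$.

**Small regret reveals the signs.** Let $\hat K_h$ be a least squares coefficient of $u_t^h$ on $x_t^h$. Estimate $z_{ji}$ by the sign of $\langle J_i,-\frac32\hat K_h^\top\rangle$, for $h$ chosen uniformly from group $j$. Each wrong sign contributes at least $\varepsilon^2$ to $\|\frac32\hat K_h^\top+B_h\|_F^2$.

When $\sum_tx_t^h(x_t^h)^\top\succeq cTI$, we have $\|\hat K_h-K_h^*\|_F^2\le G_h(T)/(cT)$. By (6), Lemma 5(b) and Markov's inequality, the average error probability is at most
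$$\frac{C\bar G}{T\varepsilon^2D}+C(\varepsilon^2D)^2+0.01+\frac{C\bar G}T.$$
This is below $3/8$ for small $c_0$ and $c_1$, a contradiction.

Hence $\bar G\ge c\sqrt{mDT/N}$. Since
$$d\le2\min\{r-1,nm\}+2(r-1)nm/H,$$
one of the two designs has $D/N\ge d/4$. Lemma 1 then gives $\bar R(T)\ge c\sqrt{mdT}-Cn$ for some choice of signs. The last term is absorbed when $T\ge Cn^3$. $\square$

**Lemma 5.** *For any policy and any system $h$:*

*(a) $\mathbb E\sum_{t\le T}\|u_t^h\|^2\le C(\mathbb EG_h(T)+T\|K_h^*\|_F^2)$ and $\mathbb E\sum_{t\le T}\|x_t^h\|^2\le C(\mathbb EG_h(T)+nT)$.*

*(b) If $T\ge Cn$, then with probability at least $0.99$, either $G_h(T)>cT$ or $\sum_{t\le T}x_t^h(x_t^h)^\top\succeq cTI$.*

*Proof.* Let $x_t^\circ$ be the trajectory under the gain $K_h^*$ with the same noise. Its covariance is at most $CI$. The difference $x_t^h-x_t^\circ$ is the response of the stable closed loop to the inputs $B_h(u_t^h-K_h^*x_t^h)$. Therefore $\sum_t\|x_t^h-x_t^\circ\|^2\le CG_h(T)$, which gives (a).

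For (b), apply Lemma 2(b) to $x^\circ$ with $\sigma=0$ and $L=\log(C'T)$ for a large $C'$. With probability at least $0.99$, the smallest singular value of $[x_1^h,\dots,x_T^h]$ is then at least $\sqrt T/2-C\sqrt{G_h(T)}$. $\square$

## EC.3. Proof of Theorem 3

The inequality in (b) says that $\dim\mathcal T(\Theta)=r(p+H-r)$ exceeds $Hn^2$. So $\mathcal A_{\mathbf K^*}$ cannot be injective on $\mathcal T(\Theta)$. We now prove (a). Put
$$q:=n^2-r\ge1,\qquad\nu:=\lceil(p-r)/q\rceil,$$
and note that $p-r=nm+q$.

**One example suffices.** The stabilizable pairs form an open set, on which $K(\cdot)$ is real analytic. This follows from the analytic implicit function theorem, because the Riccati equation linearizes to the invertible map $X\mapsto X-F^\top XF$.

If $X$ is stabilizable, so is $tX$ for $t\in[0,1]$. Hence the open set of admissible pairs $(\Phi,W)$ is connected: we can shrink $W$ to zero and then move $\Phi$ freely.

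When $\Phi$ and $W$ have full rank, rigidity means that the map $(\Psi,V)\mapsto\mathcal A_{\mathbf K^*}(\Psi W+\Phi V)$ has rank $r(p+H-r)$. The minors of this map are analytic in $(\Phi,W)$. A minor that is nonzero at one point is nonzero almost everywhere. It therefore suffices to exhibit one rigid fleet.

**Systems on one line.** For a gain $K$, let
$$\mathcal U(K):=\{D[-K,\ I]:D\in\mathbb R^{n\times m}\}.$$
This is the space of perturbations that leave the closed loop under $K$ unchanged.

Consider tuples $(\Phi,\omega,t_1,\dots,t_\nu)$, with $\omega\in\mathbb R^r$ and $t_j\in\mathbb R$, for which every $t_j\Phi\omega$ is stabilizable. Write $K_j=K(t_j\Phi\omega)$ and $S=\operatorname{range}\Phi$. Call the tuple *good* if $\Phi$ has rank $r$ and
$$\text{elements }E_j\in\mathcal U(K_j),\ j\le\nu,\text{ that are congruent modulo }S\text{ must all be zero.} \tag{7}$$
Equivalently, the linear map
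$$(D_1,\dots,D_\nu,v_2,\dots,v_\nu)\mapsto\big(D_j[-K_j,I]-D_1[-K_1,I]-\Phi v_j\big)_{j=2}^\nu$$
is injective. Lemma 6 below provides one good tuple. By the same analyticity and connectedness argument, almost every tuple is good.

**Assembling the fleet.** By Fubini's theorem, we can choose one $\Phi$, linearly independent $\omega_1,\dots,\omega_r$, and nonzero scalars $t_{aj}$ such that every $(\Phi,\omega_a,t_{a1},\dots,t_{a\nu})$ is good. Take the $r\nu$ systems $t_{aj}\Phi\omega_a$, and add $H-r\nu$ copies of the first one. This fleet has rank $r$.

Suppose that $\Delta=\Psi W+\Phi V$ satisfies $\mathcal A_{\mathbf K^*}\Delta=0$. For fixed $a$, each $\Delta_{aj}/t_{aj}$ lies in $\mathcal U(K_{aj}^*)$ and is congruent to $\Psi\omega_a$ modulo $S$. By (7), these elements vanish, and so $\Psi\omega_a\in S$.

The $\omega_a$ form a basis, so $\operatorname{range}\Psi\subseteq S$. Each remaining column of $\Delta$ therefore lies in $S\cap\mathcal U(K^*_{11})$, which is zero by (7). Hence $\Delta=0$, and the fleet is rigid. $\square$

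**Lemma 6.** *A good tuple exists.*

*Proof.* A linear change of state coordinates preserves goodness, so assume $Q=I$. Note that $n\ge2$, since $1\le r<n^2$.

*Choosing the line.* Let $X=[A,B]$, where $A=\operatorname{diag}(a_1,\dots,a_n)$ has distinct entries in $(0,1)$ and $B$ consists of the first $m$ columns of $I_n$. For $t\in(0,1)$, the system $tX$ splits into scalar systems.

For $l\le m$, the scalar Riccati equation is $P_l=1+t^2a_l^2P_l/(1+t^2P_l)$. Put
$$\psi_l(t):=t^2P_l=t^2+a_l^2t^4+O(t^6).$$
The gain $K(tX)$ is zero outside its diagonal, and its $l$th diagonal entry is $-a_l+a_l/(1+\psi_l(t))$. The matrix $A+BK(tX)$ is diagonal and invertible.

Choose $t_1,\dots,t_\nu\in(0,1)$ so that each $\psi_l$ takes distinct values at them. If $m=n$, also require that no three of the points $(\psi_1(t_j),\psi_2(t_j))$ are collinear. Almost every choice works, because the $\psi_l$ are nonconstant and analytic, and $1,\psi_1,\psi_2$ are linearly independent. With $K_j=K(t_jX)$, each difference $K_i-K_j$, $i\ne j$, has rank $m$.

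*The dual spaces.* Write
$$Z_j=\begin{bmatrix}I\\K_j\end{bmatrix},\qquad\mathcal U_j=\mathcal U(K_j),\qquad\pi_j(Y)=Y[-K_j,I]^\top\in\mathbb R^{n\times m}.$$
Then $\ker\pi_j=\mathcal U_j^\perp=\{\Gamma Z_j^\top:\Gamma\in\mathbb R^{n\times n}\}$. Define
$$\mathcal V_j:=\mathcal U_j^\perp\cap X^\perp=\{\Gamma Z_j^\top:\langle\Gamma,XZ_j\rangle=0\}.$$
This space has dimension $n^2-1\ge q$.

For $i\ne j$, we have $\pi_j(\Gamma Z_i^\top)=\Gamma(K_i-K_j)^\top$. Consequently,
$$\pi_j(\mathcal V_i)^\perp=\{D\in\mathbb R^{n\times m}:\ D(K_i-K_j)\in\operatorname{span}(XZ_i)\}.$$

If $m<n$, the matrix $D(K_i-K_j)$ is singular while $XZ_i$ is invertible. So $D(K_i-K_j)=0$, which forces $D=0$. Thus $\pi_j(\mathcal V_i)=\mathbb R^{n\times m}$.

If $m=n$, the space $\pi_j(\mathcal V_i)$ is a hyperplane with normal
$$XZ_i(K_i-K_j)^{-1}=\operatorname{diag}\Big(\frac{1+\psi_l(t_j)}{\psi_l(t_j)-\psi_l(t_i)}\Big)_{l\le n}.$$
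For fixed $j$, these hyperplanes are pairwise distinct, because no three of the chosen points are collinear.

*Choosing the subspace.* Since $\nu q\ge nm+q$, we can fix integers $0\le q_j\le q$ with $q_1=q$ and $\sum_jq_j=nm+q$. We claim that one can choose $q_j$ vectors in each $\mathcal V_j$ so that:

1. The $q$ vectors from $\mathcal V_1$ are independent.
2. For every $j$, the images under $\pi_j$ of the vectors from the spaces $\mathcal V_i$, $i\ne j$, span $\mathbb R^{n\times m}$.

Each of these $\nu+1$ requirements is the nonvanishing of some minor. It therefore suffices to satisfy them separately. The first holds by the dimension of $\mathcal V_1$. For the second, at least $nm$ vectors are available, which settles the case $m<n$.

If $m=n$, keep exactly $nm$ of these vectors. Rado's theorem (1942) says that subspaces $Y_1,\dots,Y_s$ have independent representatives if any $k$ of them span a space of dimension at least $k$. Here each hyperplane occurs at most $q\le nm-1$ times, and any two different hyperplanes span the whole space. This proves the claim.

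The chosen $nm+q$ vectors are independent. Indeed, the $q$ vectors from $\mathcal V_1$ are independent and lie in $\ker\pi_1$, while the other $nm$ map to a basis under $\pi_1$. Let $S$ be their orthogonal complement. Then $\dim S=p-nm-q=r$ and $X\in S$.

Requirement 2 gives $S^\perp+\mathcal U_j^\perp=\mathbb R^p$. By construction, $S^\perp=\sum_j(S^\perp\cap\mathcal U_j^\perp)$. Taking orthogonal complements,
$$S\cap\mathcal U_j=\{0\}\ \text{ for all }j,\qquad\bigcap_j(S+\mathcal U_j)=S.$$
If elements $E_j\in\mathcal U_j$ are congruent modulo $S$, the second identity puts them in $S$, and the first makes them zero. This is (7). Take $\Phi$ to be a basis of $S$ and choose $\omega$ with $\Phi\omega=X$. $\square$

## EC.4. Proof of Theorem 4

In this section, constants may depend on the fleet. We again write $T$ for $T-1$ when applying Lemma 1.

Choose a nonzero $\Delta=\Psi W+\Phi V$ with $\mathcal A_{\mathbf K^*}\Delta=0$. Then $\Delta_h=D_h[-K_h^*,I]$ for some matrices $D_h$. For small $\varepsilon$, the fleet
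$$\Theta(\varepsilon):=(\Phi+\varepsilon\Psi)(W+\varepsilon V)=\Theta+\varepsilon\Delta+O(\varepsilon^2)$$
has rank $r$ and satisfies Assumption A with $\kappa+1$.

**An optimal gain moves.** Fix $h$ with $D_h\ne0$, and differentiate (1) for this system at $\varepsilon=0$. Since $\dot A+\dot BK=0$, the first equation gives $\dot P=F^\top\dot PF$, so $\dot P=0$. The second then gives
$$\dot K=-(I+B^\top PB)^{-1}D_h^\top PF.$$
Equation (1) also implies $(I+BB^\top P)F=A$, so $F$ is invertible. Thus $\dot K\ne0$, and $\|K(\Theta_h(\varepsilon))-K_h^*\|_F\ge c\varepsilon$ for small $\varepsilon>0$.

**The two fleets are hard to distinguish.** Let $\varepsilon=aT^{-1/4}$ for a small constant $a$. Let $G^0$ and $G^\varepsilon$ be the squared deviations from the optimal gains of $\Theta$ and $\Theta(\varepsilon)$, summed over all systems and periods. Both are functions of the data.

Suppose that $\mathbb E_0G^0\le bT\varepsilon^2$, where $b\le1$ is a small constant. The conditional means of the next state of system $j$ under the two fleets differ by
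$$\varepsilon D_j(u-K_j^*x)+O(\varepsilon^2)(\|x\|+\|u\|).$$
By Lemma 5(a),
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\varepsilon)\le C\varepsilon^2\,\mathbb E_0G^0+C\varepsilon^4T\le Ca^4\le\tfrac18.$$

By Markov's inequality and Lemma 5(b), with $\mathbb P_0$-probability at least $0.89$ we have both $G^0\le10bT\varepsilon^2$ and $\sum_tx_t^h(x_t^h)^\top\succeq cTI$. On this event, for small $b$,
$$G^\varepsilon\ge\tfrac12\sum_t\big\|\big(K(\Theta_h(\varepsilon))-K_h^*\big)x_t^h\big\|^2-G^0\ge c'T\varepsilon^2.$$
Pinsker's inequality gives $\mathbb P_\varepsilon(G^\varepsilon\ge c'T\varepsilon^2)\ge0.89-0.25>\frac12$.

Hence either $\mathbb E_0G^0$ or $\mathbb E_\varepsilon G^\varepsilon$ is at least a constant times $T\varepsilon^2=a^2\sqrt T$. Lemma 1 completes the proof, with $\Theta^{(T)}=\Theta(\varepsilon)$. $\square$
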